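\documentclass[11pt]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{remarks}[definition]{Remarks}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\la{\lambda}
\def\veps{\varepsilon}

\begin{document}
\title[Lower bounds for ADMM with variable step sizes]{Lower bounds for the
ADMM with variable step sizes applied to the obstacle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the alternating direction method of multipliers (ADMM) for the
finite element obstacle problem on a uniform mesh of size $h$ of the unit
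square or cube. A suitable constant step size reduces the energy error by the
factor $h$ in $\mathcal{O}(h^{-1}|\log h|)$ iterations. We show that, in the
worst case over bounded mesh-dependent data, no sequence of step sizes fixed in
advance improves this order in three dimensions, and that none gains more than
a factor $|\log h|^{1/2}$ in two. The proof applies the polynomial method of
query complexity to random contact sets. Rules that select polynomially bounded
step sizes from the two residual norms, evaluated up to an exponentially small
relative error, need at least $ch^{-1/3}|\log h|^{-1/2}$ iterations in the
worst case. Non-increasing step sizes, even if chosen with hindsight, may need
$ch^{-1}$ iterations to reach the accuracy $h$ from the zero initialization.
\end{abstract}

\maketitle

\section{Introduction}

Splitting methods for convex minimization contain a step size that has a large
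influence on their speed, and many strategies change it during the iteration.
This article asks how much such strategies can gain for the obstacle problem
\[
\inf_{u} F(u)+G(u), \qquad
G(u)=\frac12\int_\Omega|\nabla u|^2\,{\rm d}x-\int_\Omega fu\,{\rm d}x,
\]
where $u$ vanishes on $\partial\Omega$ and $F$ is the indicator functional of
the constraint $u\ge\chi$. The alternating direction method of multipliers
(ADMM) of Glowinski and Marroco \cite{gm:75} and Gabay and Mercier \cite{gm:76}
works with the augmented Lagrangian
\[
\mathcal{L}_\tau(u,p;\la)=F(p)+G(u)+(\la,u-p)+\frac{\tau}{2}\|u-p\|^2 .
\]
After a discretization with mesh size $h$, one iteration consists of a nodewise
projection, a linear problem with the operator $\tau-\Delta$, and an update
of~$\la$.

The linear convergence theory of \cite{lm:79,dy:16,gb:17} gives the contraction
factor $1-ch$ for a constant step size $\tau\sim h^{-1}$. In \cite{gb:17},
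Giselsson and Boyd show that their rate is tight for constant step sizes. For
the obstacle problem the reason is simple. Without contact, an error component
that belongs to an eigenvalue $\alpha$ of the discrete operator $-\Delta$ is
multiplied by $\tau/(\alpha+\tau)$, and with contact everywhere it is
multiplied by $\alpha/(\alpha+\tau)$. These two examples do not limit variable
step sizes, since both converge at a mesh-independent rate when $\tau\sim1$ and
$\tau\sim h^{-2}$ alternate. Similarly, cycles of step sizes replace $h^{-1}$
by $|\log h|$ in the iteration numbers of alternating direction schemes with
commuting operators, see \cite{pr:55,bv:59}.

He, Yang and Wang adjust the step size in \cite{hyw:00} by balancing the two
parts of the residual. Convergence for step sizes with summable changes is
proven there and in \cite{lt:18,abdt:25}. In \cite{bm:17}, Bartels and
Milicevic extend the linear rate to non-increasing step sizes. They introduce
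the Variable-ADMM, which decreases the step size or restarts when the residual
contracts too slowly. For an obstacle problem with constant data they report
iteration numbers that grow much more slowly than those for fixed step sizes.
This raises the question whether their factor $1-ch$ can be improved, by their
rule or by another one.

Known lower bounds do not settle this. Woodworth and Srebro \cite{ws:16} treat
general methods based on proximal mappings, but they construct the functionals
from freely rotated coordinate systems. The examples of Li and Lin
\cite{ll:16} and Chen et al.\ \cite{csyzz:26} concern sublinear rates for
general convex problems and are based on nearly parallel subspaces; it is noted
in \cite{ll:16} that the step size has no influence in this situation. For the
obstacle problem itself, Papadopoulos and Hinterm\"uller \cite{ph:26} explain
the growing iteration numbers of the primal-dual active set method by the fact
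that the active set recedes by one layer of nodes per step. In our setting the
quadratic form is fixed and known, the constraint acts nodewise, and every step
couples all nodes. We are not aware of an earlier lower bound for variable step
sizes in this setting.

We work with uniform meshes of $(0,1)^d$, $d=2,3$, and with data for which the
load and the discrete Laplacian of the obstacle are bounded. The following
statements concern the worst case over such data, which may depend on $h$.
\begin{enumerate}
\item Step sizes that are fixed in advance, but otherwise arbitrary, need
$ch^{-1}|\log h|$ iterations if $d=3$ and $ch^{-1}|\log h|^{1/2}$ iterations if
$d=2$ to reduce the energy error by the factor $h$. For $d=3$ a constant step
size attains this order (Theorem~\ref{thm:prescribed},
Corollary~\ref{cor:optimal}).
\item A rule that selects step sizes between two powers of $h$ from the history
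of the two residual norms needs $ch^{-1/3}|\log h|^{-1/2}$ iterations to reduce
the error by the factor $1/20$. Here the norms are passed to the rule with
exponentially small relative errors of our choice (Theorem~\ref{thm:adaptive}).
\item For $N\le ch^{-1}$ there is one problem for which all non-increasing step
size sequences leave an error of at least $c/N$ after $N$ iterations from the
zero initialization. This includes the Variable-ADMM
(Theorem~\ref{thm:monotone}).
\end{enumerate}
Statements (1) and (2) are local: they bound relative errors, the iteration
starts from $(u^0,\la^0)=(0,f)$, and the initial error in our examples is
small. Statement (3) bounds the absolute error.

The idea behind (1) is that, near a strictly complementary solution, the $N$th
iterate is a polynomial of degree $N$ in the indicator variables of the contact
set. The exact solution is far from all such polynomials, because a sparse
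random contact set already changes it substantially. Bounding the degree by
averaging over random inputs is the polynomial method of Minsky and Papert
\cite{mp:69} and Nisan and Szegedy \cite{ns:94}. Beals et al.\ \cite{bbcmw:01}
use it to bound the number of queries in quantum search, and the projection
step takes the role of a query here.

Section~\ref{sec:prelim} fixes the discrete problem and the algorithm.
Section~\ref{sec:prescribed} treats prescribed step sizes, and
Section~\ref{sec:adaptive} contains the two results on step size adjustment.
Section~\ref{sec:conclusion} collects consequences and open points. The known
upper bound is proven in Appendix~\ref{apdx:constant}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $d\in\{2,3\}$, and $c,C$ are positive constants that depend only on
$d$ and may change from line to line. For an integer $m\ge4$ we set
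\[
Z_m=\{1,\dots,m-1\}^d,\qquad
\ell_m=\begin{cases}\log m,& d=2,\\ 1,& d=3.\end{cases}
\]
Functions on a finite box in $\Z^d$ are extended by zero, and the Dirichlet
Laplacian of the box is
\[
Lv(x)=\sum_{y\in\Z^d,\ |y-x|=1}\bigl(v(x)-v(y)\bigr).
\]
It satisfies $0<L\le12$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for
the Euclidean inner product and norm, $\|\cdot\|_\infty$ for the maximum norm,
and $|v|_L^2=\langle Lv,v\rangle$. Given a subset $S$ of the box, $Q$ denotes
multiplication by its indicator function $1_S$, and $P=I-Q$.

\subsection{Finite element spaces}
Let $\Omega=(0,1)^d$ and $h=1/n$, where $n\ge4$ is a power of two. We divide
$\Omega$ into cubes of side length $h$, and each cube into the $d!$ simplices
of its Kuhn triangulation. For $d=2$ these are the meshes of \cite{bm:17}.
Continuous, piecewise affine functions with zero boundary values are identified
with their values on the set $\cN_h=hZ_n$ of interior nodes, and hence with
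functions on $Z_n$. The lumped inner product is $(v,w)_h=h^d\langle
v,w\rangle$, with norm $\|\cdot\|_h$. With $A=h^{-2}L$ and the $L^2$-norm
$\|\cdot\|$ we have
\begin{equation}\label{eq:edges}
\|\nabla v\|^2=(Av,v)_h=h^{d-2}\sum_{\{x,y\}}\bigl(v(x)-v(y)\bigr)^2,
\end{equation}
where the sum runs over the axis-parallel edges. The spectrum of $A$ lies in
$[4d,4dh^{-2}]$.

\subsection{Obstacle problem and algorithm}
For $f,\chi\in\R^{\cN_h}$ let $u$ be the minimizer of
$\frac12\|\nabla v\|^2-(f,v)_h$ subject to $v\ge\chi$ on $\cN_h$. It is
characterized by the nodewise conditions
\begin{equation}\label{eq:kkt}
\la:=f-Au\le0,\qquad u\ge\chi,\qquad \la\,(u-\chi)=0 .
\end{equation}

\begin{definition}
The data $(f,\chi)$ are \emph{admissible} if $\|f\|_\infty\le6$ and
$\chi=\psi-\chi_0$ with a constant $\chi_0\ge0$ and a function $\psi$ with
$\|A\psi\|_\infty\le6$.
\end{definition}

The test problem $f=-5$, $\chi=-1/4$ of \cite{bm:17} is admissible. With the
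lumped inner product in $\mathcal{L}_\tau$, the scheme considered there takes
the following form.

\begin{algorithm}[ADMM with variable step sizes]\label{alg:admm}
Given $(u^0,\la^0)$, do for $j=1,2,\dots$:\\
(1) Select $\tau_j>0$ and set $p^j=\max\{\chi,u^{j-1}+\la^{j-1}/\tau_j\}$.\\
(2) Solve $(A+\tau_j)u^j=f-\la^{j-1}+\tau_jp^j$.\\
(3) Set $\la^j=\la^{j-1}+\tau_j(u^j-p^j)$.
\end{algorithm}

Steps (2) and (3) imply $\la^j=f-Au^j$ for $j\ge1$. For the initialization
$(0,f)$ this also holds for $j=0$. Our lower bounds are to be compared with the
following known estimate.

\begin{proposition}[Constant step size, cf.\ \cite{lm:79,gb:17,bm:17}]
\label{prop:constant}
If $\la^0=f-Au^0$ and $\tau_j=4d/h$ for all $j$, then
\[
\|\nabla(u-u^N)\|\le h^{-1/2}(1+h)^{-N}\|\nabla(u-u^0)\| .
\]
\end{proposition}

\section{Prescribed step sizes}\label{sec:prescribed}

\subsection{Problems with a given contact set}
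For a box in $\Z^d$, a subset $S$ and a function $g$, let $v$ be the solution of
\begin{equation}\label{eq:linprob}
Qv=0,\qquad P(Lv-g)=0 .
\end{equation}
Given $\sigma_j>0$, we define $w^0=0$ and
\begin{equation}\label{eq:linit}
(L+\sigma_j)w^j=(QL+\sigma_jP)w^{j-1}+Pg .
\end{equation}
The operator on the left does not depend on $S$, while $P$ and $Q$ are affine
in $1_S$. Hence, if $g$ and the $\sigma_j$ are independent of $S$, every entry
of $w^j$ is a polynomial of degree at most $j$ in the variables $1_S(x)$. Note
also that $v=0$ implies $Pg=0$ and thus $w^j=v$ for all $j$.

On the box $Z_n$ we associate with $S$, $g$ and $\veps>0$ the data
\begin{equation}\label{eq:data}
\chi=-h^2(1-1_S),\qquad f=-1_S+\veps h^{-2}g .
\end{equation}

\begin{lemma}[Linear regime]\label{lemma:linear}
Given $h$, $N$ and $0<\underline\tau\le\overline\tau$, there is $\veps>0$ such
that the following holds for all $S\subset Z_n$, all $g$ with
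$\|g\|_\infty\le12$ and all
$\tau_1,\dots,\tau_N\in[\underline\tau,\overline\tau]$. The data
\eqref{eq:data} are admissible, the solution is $u=\veps v$, and
Algorithm~\ref{alg:admm} with $(u^0,\la^0)=(0,f)$ yields $u^j=\veps w^j$ for
$j\le N$, where $\sigma_j=h^2\tau_j$.
\end{lemma}

\begin{proof}
The parameters $S$, $g$, $\tau_j$ range over a compact set. Therefore $v$,
$w^j$ and $y^j=w^{j-1}+(g-Lw^{j-1})/\sigma_j$ are uniformly bounded, and all
smallness conditions on $\veps$ below are uniform. We have
$\|A\chi\|_\infty\le2d\le6$, and $\|f\|_\infty\le2$ for small $\veps$.

On $S$ we have $\veps v=0=\chi$ and $f-\veps Av=-1+\mathcal{O}(\veps)<0$.
Outside $S$ we have $\veps v>-h^2=\chi$ and $f-\veps Av=0$. Thus $u=\veps v$
satisfies \eqref{eq:kkt}. If $u^{j-1}=\veps w^{j-1}$, then
\[
u^{j-1}+\la^{j-1}/\tau_j=-1_S/\tau_j+\veps y^j .
\]
For small $\veps$ this is below $\chi$ on $S$ and above $\chi$ elsewhere, so
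that $p^j=\veps Py^j$. Step (2) reads $(A+\tau_j)u^j=Au^{j-1}+\tau_jp^j$, and
multiplication by $h^2/\veps$ gives \eqref{eq:linit}.
\end{proof}

\subsection{Representation by a random walk}
On $Z_m$ let $W=I-L/(2d)$. This matrix has nonnegative entries and the
eigenvalues
\[
\omega_\xi=\frac1d\sum_{i=1}^d\cos(\pi\xi_i/m)\in[-\omega,\omega],\quad
\xi\in Z_m,\qquad \omega=\cos(\pi/m).
\]
The function $\varphi(x)=(2/m)^{d/2}\prod_i\sin(\pi x_i/m)$ satisfies
$|\varphi|=1$, $W\varphi=\omega\varphi$ and $L\varphi=\mu\varphi$, where
$\mu=2d(1-\omega)\ge8m^{-2}$ is the smallest eigenvalue of $L$. For
$S\subset Z_m$ let $v_S$ solve \eqref{eq:linprob} with $g=\mu\varphi$, and set
\[
J(S)=\langle v_S,\varphi\rangle=\mu^{-1}|v_S|_L^2 .
\]
Let $(X_i)_{i\ge0}$ be the Markov chain on $Z_m$ with transition probabilities
$W_{xy}\varphi(y)/(\omega\varphi(x))$, started in its stationary distribution
$\varphi^2$. Let $T$ be independent of the chain, with
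$\PP(T=k)=(1-\omega)\omega^k$ for $k\ge0$. We denote by
$\rho_k=\#\{X_0,\dots,X_{k-1}\}$ the number of visited sites. The connection
between this number and survival among random traps is classical,
cf.~\cite{dv:79}.

\begin{lemma}[Survival probability]\label{lemma:walk}
We have $J(S)=\PP(X_0,\dots,X_T\notin S)$. In particular, $|v_S|_L^2\le\mu$.
\end{lemma}

\begin{proof}
Since $\|W\|=\omega<1$, a Neumann series gives
\[
v_S=(1-\omega)\sum_{k\ge0}(PWP)^kP\varphi .
\]
The path $(x_0,\dots,x_k)$ has probability
$\omega^{-k}\varphi(x_0)W_{x_0x_1}\cdots W_{x_{k-1}x_k}\varphi(x_k)$. Hence
$\langle(PWP)^kP\varphi,\varphi\rangle=\omega^k\,\PP(X_0,\dots,X_k\notin S)$,
and we sum over $k$.
\end{proof}

\begin{lemma}[Visited sites]\label{lemma:range}
There is $c_1>0$, depending only on $d$, such that
$\PP(\rho_k\ge c_1k/\ell_m)\ge1/2$ for $1\le k\le m^d\ell_m$.
\end{lemma}

\begin{proof}
Let $I_k$ be the number of pairs $0\le i,j<k$ with $X_i=X_j$. The
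Cauchy--Schwarz inequality gives $\rho_k\ge k^2/I_k$. By stationarity,
\[
\PP(X_i=X_{i+j})=\sum_x\varphi(x)^2\omega^{-j}(W^j)_{xx}
\le(2/m)^d\sum_{\xi\in Z_m}(\omega_\xi/\omega)^j ,
\]
and therefore
\[
\EE I_k\le2k\,(2/m)^d\sum_{\xi\in Z_m}\sum_{j=0}^{k-1}(\omega_\xi/\omega)^j .
\]
The inner sum equals $k$ for $\xi=(1,\dots,1)$. For all other $\xi$ it is at
most $2/(\omega-\omega_\xi)$, and $|\xi|^2\ge2d$. From
\[
\cos\frac\pi m-\cos\frac{\pi\xi_i}m
=2\sin\frac{\pi(\xi_i+1)}{2m}\sin\frac{\pi(\xi_i-1)}{2m}
\ge\frac{2(\xi_i^2-1)}{m^2}
\]
we then get $\omega-\omega_\xi\ge|\xi|^2/(dm^2)$. Since
$\sum_{\xi\in Z_m}|\xi|^{-2}\le Cm^{d-2}\ell_m$, it follows that
$\EE I_k\le Ck(km^{-d}+\ell_m)\le Ck\ell_m$. Markov's inequality finishes the
proof.
\end{proof}

\subsection{Polynomial approximation}
We next show that $J$ is hard to approximate, even in the mean with respect to
a fixed distribution of sets. After averaging, the argument uses the positivity
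of the Chebyshev coefficients of monomials, in the spirit of Newman and Rivlin
\cite{nr:76}.

\begin{proposition}[Degree bound]\label{prop:degree}
There are $c_0,C_0>0$, depending only on $d$, with the following property. If
$m\ge4$ and $1\le N\le c_0m^{d-1}\ell_m^{1/2}$, then there is a probability
measure $\nu$ on the subsets of $Z_m$ such that
\[
\int|q(S)-J(S)|\,{\rm d}\nu(S)\ge
\frac1{10}\exp\bigl(-C_0N\ell_m^{1/2}/m\bigr)
\]
for every polynomial $q$ of degree at most $N$ in the variables $1_S(x)$,
$x\in Z_m$.
\end{proposition}

\begin{proof}
\emph{Step 1: Averaging.} For $\theta\in[-\pi,\pi]$ let $S_\theta$ contain each
point of $Z_m$ independently with probability $\sin^2(\theta/2)$. A product of
$i$ distinct indicator variables has expectation $\sin^{2i}(\theta/2)$. Thus
$\widehat q(\theta)=\EE q(S_\theta)$ is a trigonometric polynomial of degree at
most $N$.

Set $\rho=\rho_{T+1}$ and $Y=Y_1+\dots+Y_\rho$. Here the $Y_i$ are independent
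of each other, of the chain and of $T$, and take the values $-1,0,1$ with
probabilities $\frac14,\frac12,\frac14$. Their characteristic function is
$\cos^2(\theta/2)$, so Lemma~\ref{lemma:walk} gives
\[
\widehat J(\theta):=\EE J(S_\theta)=\EE\cos^{2\rho}(\theta/2)
=\sum_{k\in\Z}\PP(Y=k)\,e^{{\rm i}k\theta}.
\]

\emph{Step 2: The measure.} The Fej\'er kernel
$\Phi_N(\theta)=\sum_{|k|<N}(1-|k|/N)e^{{\rm i}k\theta}$ is nonnegative and has
mean value one. The Fourier coefficients of $2\Phi_{2N}-\Phi_N$ lie in $[0,1]$,
equal one for $|k|\le N$, and vanish for $|k|\ge2N$. The functional
\[
\Lambda(r)=r(0)-\frac1{2\pi}\int_{-\pi}^\pi(2\Phi_{2N}-\Phi_N)\,r\,{\rm d}\theta
\]
therefore satisfies $\Lambda(\widehat q)=0$ and
$\Lambda(\widehat J)\ge\PP(|Y|\ge2N)$. Let $\nu$ be the law of $S_\theta$ when
$\theta$ is drawn from the probability measure
\[
\frac14\Bigl(\delta_0+(2\Phi_{2N}+\Phi_N)\frac{{\rm d}\theta}{2\pi}\Bigr).
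\]
Then
\begin{equation}\label{eq:tail}
4\int|q-J|\,{\rm d}\nu\ge\Lambda(\widehat J-\widehat q)\ge\PP(|Y|\ge2N).
\end{equation}
We have $\PP(T+1\ge k)=\omega^{k-1}$ and $\omega\ge e^{-\pi^2/m^2}$. By
Lemma~\ref{lemma:range},
\begin{equation}\label{eq:rho}
\PP(\rho\ge c_1k/\ell_m)\ge\tfrac12e^{-\pi^2(k-1)/m^2}
\qquad\text{for }1\le k\le m^d\ell_m .
\end{equation}
Set $t=N\ell_m^{1/2}/m$ and $t_0=c_1^{1/2}/400$.

\emph{Step 3: The case $t\le t_0$.} With $k=\lceil m^2/100\rceil$ in
\eqref{eq:rho}, the event $\rho\ge c_1m^2/(100\ell_m)$ has probability at least
$0.45$. Given $\rho$, each value of $Y$ has probability at most
$4^{-\rho}\binom{2\rho}{\rho}\le\rho^{-1/2}$. On this event we thus have
\[
\PP(|Y|<2N\mid\rho)\le4N\rho^{-1/2}\le40\,t\,c_1^{-1/2}\le0.1 .
\]
Hence $\PP(|Y|\ge2N)\ge0.4$, and \eqref{eq:tail} gives the assertion.

\emph{Step 4: The case $t>t_0$.} Let $s=\lceil6tc_1^{-1/2}\rceil$ and
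$b=\lfloor c_1m^2/\ell_m\rfloor$, and note that $s\le Ct$. If $c_0$ is small
enough, the condition on $N$ implies $sm^2\le m^d\ell_m$, and it forces $m$ to
be so large that $b\ge c_1m^2/(2\ell_m)$. In particular,
$sb^{1/2}/2\ge2N$. By \eqref{eq:rho} with $k=sm^2$, the event $\rho\ge sb$ has
probability at least $\frac12e^{-\pi^2s}$.

Given $\rho\ge sb$, we split $Y$ into $s$ independent sums with at least $b$
terms each. Such a sum $\Sigma$ is symmetric and satisfies
$\EE\Sigma^2\ge b/2$ and $\EE\Sigma^4\le3(\EE\Sigma^2)^2$. The Paley--Zygmund
inequality gives $\PP(\Sigma^2\ge\frac12\EE\Sigma^2)\ge1/12$, so that
$\PP(\Sigma\ge b^{1/2}/2)\ge1/24$. Using both signs we obtain
\[
\PP(|Y|\ge2N)\ge e^{-\pi^2s}\,24^{-s}\ge4e^{-15s}.
\]
Since $s\le Ct$, the assertion follows from \eqref{eq:tail}.
\end{proof}

\subsection{Optimality of the linear rate}

\begin{theorem}[Prescribed step sizes]\label{thm:prescribed}
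Let $1\le N\le c_0h^{1-d}\ell_n^{1/2}$ and let $\tau_1,\dots,\tau_N>0$ be
arbitrary. There are admissible data, depending on $h$ and on the step sizes,
such that Algorithm~\ref{alg:admm} with $(u^0,\la^0)=(0,f)$ satisfies
\[
\|\nabla(u-u^N)\|\ge\frac1{10}\exp\bigl(-C_0Nh\,\ell_n^{1/2}\bigr)\,
\|\nabla(u-u^0)\|>0 .
\]
\end{theorem}

\begin{proof}
Take $m=n$, $g=\mu\varphi$ and $\sigma_j=h^2\tau_j$, and write $w_S^j$ for the
iterates \eqref{eq:linit}. The polynomial $q(S)=\langle w_S^N,\varphi\rangle$
has degree at most $N$. By Proposition~\ref{prop:degree} there is a set $S$
with
\[
|w_S^N-v_S|\ge|q(S)-J(S)|\ge\tfrac1{10}\exp\bigl(-C_0Nh\,\ell_n^{1/2}\bigr).
\]
In particular $v_S\ne0$. Since $L\ge\mu$, Lemma~\ref{lemma:walk} yields
\[
|w_S^N-v_S|_L\ge\mu^{1/2}|w_S^N-v_S|\ge|v_S|_L\,|w_S^N-v_S| .
\]
Lemma~\ref{lemma:linear} and \eqref{eq:edges} transfer this estimate to the
data \eqref{eq:data}.
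\end{proof}

\begin{corollary}\label{cor:optimal}
Let $N_h$ be the least $N$ for which some sequence $\tau_1,\dots,\tau_N$
guarantees $\|\nabla(u-u^N)\|\le h\|\nabla(u-u^0)\|$ for all admissible data,
with $(u^0,\la^0)=(0,f)$. For $h<1/100$ we have
\begin{align*}
ch^{-1}|\log h|&\le N_h\le Ch^{-1}|\log h| &&\text{if } d=3,\\
ch^{-1}|\log h|^{1/2}&\le N_h\le Ch^{-1}|\log h| &&\text{if } d=2 .
\end{align*}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:constant} gives the upper bounds. If
$N\le ch^{-1}|\log h|\,\ell_n^{-1/2}$ with $c$ small, then
Theorem~\ref{thm:prescribed} applies and gives a relative error of at least
$h^{1/2}/10>h$.
\end{proof}

\begin{remarks}\label{rmk:general}
(1) Theorem~\ref{thm:prescribed} holds for every scheme of the form
\[
p^j=\max\Bigl\{\chi,\;\Theta_jf+\sum_{i<j}M_{ji}p^i\Bigr\},\qquad
u^N=\sum_{i\le N}M_ip^i,\qquad u^0=0,
\]
where the $\Theta_j$ are positive diagonal matrices and all matrices are
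independent of the data. Indeed, for \eqref{eq:data} with small $\veps$, the
second argument of the maximum is $-\Theta_j1_S+\mathcal{O}(\veps)$. By
induction $p^j=P(\veps h^{-2}\Theta_jg+\sum_{i<j}M_{ji}p^i)$, which has degree
at most $j$. This covers the ADMM with prescribed relaxation or extrapolation
weights, and with prescribed nodewise step sizes.\\
(2) The number $\veps$ may be very small. The theorem excludes a better
contraction estimate, even a local one, but it does not bound the absolute
error.
\end{remarks}

\section{Step size adjustment}\label{sec:adaptive}

If the step sizes react to the iterates, they depend on $S$, and the iterates
need not be polynomials of low degree. We treat two classes of such rules.

\subsection{Rules based on the residual}
A \emph{residual-based rule} consists of a number $\tau_1$ and of arbitrary
maps, which may depend on $h$, that determine $\tau_{j+1}$ from reported values
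of
\begin{equation}\label{eq:residuals}
\|u^i-u^{i-1}\|_h,\qquad\|\la^i-\la^{i-1}\|_h,\qquad i=1,\dots,j .
\end{equation}
The balancing strategy of \cite{hyw:00} and the contraction test of
\cite{bm:17} use only these numbers. We require neither monotonicity nor
summable changes of the step sizes.

\begin{theorem}[Residual-based rules]\label{thm:adaptive}
There is $c_2>0$, depending only on $d$, such that the following holds for
every $a>0$ and all $h\le h_0(a)$. Let
\[
N=\lfloor c_2h^{-1/3}|\log h|^{-1/2}\rfloor ,
\]
and let a residual-based rule with values in $[h^a,h^{-a}]$ be given. Then
there are admissible data and a run of Algorithm~\ref{alg:admm} with this rule
and $(u^0,\la^0)=(0,f)$, in which the numbers \eqref{eq:residuals} are reported
with relative errors at most $h^N$, such that
\[
\|\nabla(u-u^j)\|\ge\frac1{20}\|\nabla(u-u^0)\|>0\qquad\text{for all }j\le N .
\]
\end{theorem}

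We first run the rule on residuals that are averaged over all contact sets. A
few sets suffice to reproduce these averages, and we place them far apart in a
single problem.

\begin{proof}
\emph{Step 1: Geometry.} Let $m$ be the smallest power of two with
$m\ge C_1N|\log h|^{1/2}$. For small $h$ we have $m\le n$ and
$\ell_m\le|\log h|$. We may thus fix $C_1$, independently of $c_2$, such that
Proposition~\ref{prop:degree} provides a measure $\nu$ with a lower bound of at
least $1/12$. Set $D=\lceil4mN|\log h|\rceil$, $M=3N+1$, and
\begin{align*}
\cB&=\{-D,\dots,m+D\}\times\{1,\dots,m-1\}^{d-1},\\
\cU&=\{1,\dots,n-1\}\times\{1,\dots,m-1\}^{d-1}.
\end{align*}
We have $M(m+2D+1)\le CN^3|\log h|^{3/2}\le Cc_2^3n$. We fix $c_2$ so small
that $M$ adjacent translates of $\cB$, starting at $x_1=1$, fit into the tube
$\cU$. For small $h$ we also have $K:=20m^2\le h^{-1}$ and $N\ge a+9$. Because
of the last $d-1$ directions, the Laplacians $L_\cB$ of $\cB$ and $L$ of $\cU$
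are bounded below by $(d-1)\mu/d\ge\mu/2\ge4m^{-2}$.

A pair $(S,g)$ on $\cU$ is extended to $Z_n$ by reflections in the hyperplanes
$x_i\in m\Z$, $i\ge2$. We reflect $S$ evenly and $g$ oddly; the nodes on these
hyperplanes are not in $S$, and $g$ vanishes there. Odd extension commutes with
the Laplacian, $P$ and $Q$, and multiplies squared norms by $(n/m)^{d-1}$. Let
$\veps$ be given by Lemma~\ref{lemma:linear} for the interval $[h^a,h^{-a}]$,
and set $\kappa^2=\veps^2h^d(n/m)^{d-1}$. For the data \eqref{eq:data} of an
extended pair with $\|g\|_\infty\le12$, the numbers \eqref{eq:residuals} are
\begin{equation}\label{eq:true}
\kappa\,|w^i-w^{i-1}|,\qquad\kappa h^{-2}|L(w^i-w^{i-1})|,
\end{equation}
and the relative error is $|w^j-v|_L/|v|_L$, all computed on $\cU$. It remains
to construct $(S,g)$ on $\cU$.

\emph{Step 2: The step sizes.} For $S\subset Z_m$ consider \eqref{eq:linprob}
and \eqref{eq:linit} on $\cB$, with the set
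$S^+=S\cup\{x\in\cB:x_1\in\{0,m\}\}$ and with $g=\mu\varphi$ extended by zero.
The solution is $v_S$ extended by zero. We denote the iterates by $w_S^j$.
Define $\tau_j=h^{-2}\sigma_j$ recursively by reporting to the rule the values
\begin{equation}\label{eq:reported}
\kappa\Bigl(\int|w_S^i-w_S^{i-1}|^2{\rm d}\nu\Bigr)^{1/2},\qquad
\kappa h^{-2}\Bigl(\int|L_\cB(w_S^i-w_S^{i-1})|^2{\rm d}\nu\Bigr)^{1/2}.
\end{equation}
These step sizes do not depend on $S$. Proposition~\ref{prop:degree} with
$q(S)=\langle w_S^j,\varphi\rangle$ and the Cauchy--Schwarz inequality show
that
\begin{equation}\label{eq:meanerror}
\Bigl(\int|w_S^j-v_S|^2{\rm d}\nu\Bigr)^{1/2}\ge\frac1{12},
\qquad j=1,\dots,N .
\end{equation}

\emph{Step 3: The data.} There are $3N$ integrals in \eqref{eq:reported} and
\eqref{eq:meanerror}. By Carath\'eodory's theorem they keep their values if
$\nu$ is replaced by a suitable measure $\sum_{k=1}^Mb_k^2\delta_{S_k}$ with
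$\sum_kb_k^2=1$. In the $k$th translate of $\cB$ we place the set $S_k^+$ and
the function $b_k\mu\varphi$. In the rest of $\cU$ we take the empty set and
the zero function. This defines $(S,g)$. The solution $v$ on $\cU$ consists of
the translates of $b_kv_{S_k}$, so that $|v|_L^2\le\mu$.

Let $w^j$ be the iterates \eqref{eq:linit} on $\cU$ for the step sizes of
Step~2. Write $L=\overline L+E$, where $E$ contains the entries that connect a
translate of $\cB$ to its complement. The iterates $\overline w^j$ obtained
with $\overline L$ in place of $L$ consist of the translates of
$b_kw_{S_k}^j$. Hence the reported values \eqref{eq:reported} equal the
expressions \eqref{eq:true} with $\overline w$ and $\overline L$ in place of
$w$ and $L$, and $|\overline w^j-v|\ge1/12$ for $1\le j\le N$.

\emph{Step 4: Decoupling.} We use exponential weights as in Combes and Thomas
\cite{ct:73}. On $\cB$ let $\beta(x)=\exp(\operatorname{dist}(x_1,[0,m])/m)$
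and $L_\beta=\beta L_\cB\beta^{-1}$. Then $\|L_\beta\|\le13$, and the symmetric
part of $L_\beta$ differs from $L_\cB$ by at most
$2(\cosh(1/m)-1)\le2m^{-2}$ in norm. Thus $\|(L_\beta+\sigma)^{-1}\|\le m^2/2$
for all $\sigma>0$. On any box, \eqref{eq:linit} is equivalent to
\begin{equation}\label{eq:rewritten}
w^j=Pw^{j-1}+(L+\sigma_j)^{-1}\bigl((QL-LP)w^{j-1}+Pg\bigr).
\end{equation}
The weight commutes with $P$ and $Q$, and $\beta\varphi=\varphi$. It follows
that
\[
|\beta w_{S_k}^j|\le(1+13m^2)|\beta w_{S_k}^{j-1}|+6m^2 ,
\]
and hence $|\beta w_{S_k}^j|\le K^j$. The matrix $E$ only transfers values
across the end faces of the translates, where $\beta=e^{D/m}$. Therefore
$|E\overline w^j|\le K^je^{-D/m}$. The difference $z^j=w^j-\overline w^j$
satisfies
\[
(L+\sigma_j)z^j=(QL+\sigma_jP)z^{j-1}-E\overline w^j+QE\overline w^{j-1}.
\]
Rewriting this as in \eqref{eq:rewritten} gives
$|z^j|\le(1+6m^2)|z^{j-1}|+\frac12m^2K^je^{-D/m}$. By induction,
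\[
|z^j|\le K^{j+1}e^{-D/m}\le h^{3N-1}=:\eta\qquad\text{for }j\le N .
\]
For $1\le j\le N$ and small $h$, the error $e^j=w^j-v$ thus satisfies
$|e^j|\ge1/14$. In particular $v\ne0$, and
\[
|e^j|_L\ge(\mu/2)^{1/2}/14\ge|v|_L/20 .
\]

\emph{Step 5: Accuracy of the reported values.} Let $r=w^j-w^{j-1}$ and
$\overline r=\overline w^j-\overline w^{j-1}$. Step~4 gives
$|r-\overline r|\le2\eta$ and $|Lr-\overline L\overline r|\le26\eta$. Applying
$Q$ and $P$ to \eqref{eq:linit} shows that $\sigma_jQe^j=-QLr$ and
$PLe^j=-\sigma_jPr$. Consequently,
\[
4m^{-2}|e^j|^2\le\langle PLe^j,e^j\rangle+\langle Le^j,Qe^j\rangle
\le(\sigma_j+144/\sigma_j)\,|r|\,|e^j| .
\]
We have $\sigma_j+144/\sigma_j\le145h^{-a-2}$, $m\le h^{-1}$ and
$|Lr|\ge4m^{-2}|r|$. Hence $|r|$ and $|Lr|$ are at least $h^{a+7}$ for small
$h$. The relative error of \eqref{eq:reported} with respect to \eqref{eq:true}
is therefore at most $26\eta h^{-a-7}\le h^N$.
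\end{proof}

\subsection{Step sizes with limited growth}
We now allow step sizes that are chosen with complete knowledge of the problem,
and restrict only their accumulated growth
\[
\Gamma_j=\prod_{i=1}^{j-1}\max\{1,\tau_{i+1}/\tau_i\}.
\]
Non-increasing step sizes have $\Gamma_j=1$. The iterates cannot reach the
obstacle within $N$ steps unless some step size is $\mathcal{O}(N)$. If the
later ones remain of this order, the multiplier cannot develop fine
oscillations.

\begin{lemma}[Inverse estimate]\label{lemma:inverse}
Let the data be admissible with $\chi\le-\delta<0$, and let
$(u^0,\la^0)=(0,0)$. With a constant $C_\delta$ that depends only on $d$ and
$\delta$, we have for all $N\ge1$ and all step sizes
\[
\|\nabla\la^N\|\le\Gamma_N\bigl(\|\nabla f\|+C_\delta N\bigr).
\]
\end{lemma}

\begin{proof}
Set $t_j=\sum_{i\le j}1/\tau_i$. Let $k\le N$ be the largest positive index
with $t_k\le\delta/6$, or $k=1$ if there is none. We claim that for
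$1\le j\le k$
\begin{equation}\label{eq:heat}
u^j=u^{j-1}+\la^j/\tau_j,\qquad
\la^j=\prod_{i\le j}\tau_i(A+\tau_i)^{-1}f .
\end{equation}
This holds for $j=1$ because $p^1=0$. The operators $\tau(A+\tau)^{-1}$ do not
increase $\|\nabla\cdot\|$, and by the discrete maximum principle they do not
increase $\|\cdot\|_\infty$. If $2\le j\le k$ and \eqref{eq:heat} holds up to
$j-1$, then $\|u^{j-1}+\la^{j-1}/\tau_j\|_\infty\le6t_j\le\delta$. Thus
$p^j=u^{j-1}+\la^{j-1}/\tau_j$, which gives $\la^j=\tau_j(u^j-u^{j-1})$.
Together with $\la^j-\la^{j-1}=-A(u^j-u^{j-1})$ this proves \eqref{eq:heat}. In
particular, $\|\la^k\|_\infty\le6$ and $\|\nabla\la^k\|\le\|\nabla f\|$.

We may now assume $k<N$. Then $t_{k+1}>\delta/6$, so $\tau_i\le6N/\delta$ for
some $i\le k+1$. It follows that
\begin{equation}\label{eq:taubound}
\tau_j\le6\,\Gamma_jN/\delta\qquad\text{for }k<j\le N .
\end{equation}
Write $\chi=\psi-\chi_0$, $z^j=u^j-\psi$ and $y=z^{j-1}+\la^{j-1}/\tau_j$.
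Steps (1) and (3) of the algorithm give the nodewise identity
\[
\tau_jz^j-\la^j=\frac12\bigl(\tau_jz^{j-1}-\la^{j-1}\bigr)
+\frac{\tau_j}2\bigl(|y+\chi_0|-\chi_0\bigr).
\]
The function $t\mapsto|t+\chi_0|-\chi_0$ is $1$-Lipschitz and vanishes at zero.
By \eqref{eq:edges}, its nodewise application does not increase
$\|\nabla\cdot\|$. Convexity and the parallelogram law yield
\[
\|\nabla(\tau_jz^j-\la^j)\|^2\le
\tau_j^2\|\nabla z^{j-1}\|^2+\|\nabla\la^{j-1}\|^2 .
\]
Moreover,
\[
(\nabla z^j,\nabla\la^j)=(f-A\psi-\la^j,\la^j)_h
\le\tfrac14\|f-A\psi\|_h^2\le36 .
\]
For $H_j=\tau_j^2\|\nabla z^j\|^2+\|\nabla\la^j\|^2$ we obtain
\[
H_j\le\tau_j^2\|\nabla z^{j-1}\|^2+\|\nabla\la^{j-1}\|^2+72\tau_j .
\]
Since $\|Az^k\|_\infty\le18$, we have $\|\nabla z^k\|\le C$. With
\eqref{eq:taubound} we deduce that
\[
\frac{H_{k+1}}{\Gamma_{k+1}^2}\le\|\nabla f\|^2+C_\delta N^2,\qquad
\frac{H_j}{\Gamma_j^2}\le\frac{H_{j-1}}{\Gamma_{j-1}^2}+C_\delta N
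\quad\text{for }k+2\le j\le N .
\]
Summation over $j$ proves the estimate.
\end{proof}

\begin{theorem}[Limited growth]\label{thm:monotone}
There is $c_3>0$, depending only on $d$, such that the following holds. Let
$\Gamma\ge1$ and $N\ge1$ satisfy $\Gamma N\le c_3h^{-1}$. There are admissible
data, depending only on $h$ and $\Gamma N$, such that Algorithm~\ref{alg:admm}
with $(u^0,\la^0)=(0,0)$ satisfies
\[
\|\nabla(u-u^j)\|\ge\frac{c_3}{\Gamma N},\qquad j=1,\dots,N,
\]
for all positive step sizes with $\Gamma_N\le\Gamma$.
\end{theorem}

\begin{proof}
Taking $c_3$ small, we may assume $h\le1/32$. Let $\Omega_i=[i/16,1-i/16]^d$.
We fix smooth functions $\zeta_1,\zeta_2,\zeta_3$ with values in $[0,1]$ that
are supported in $\Omega_1,\Omega_2,\Omega_4$ and equal one on
$\Omega_2,\Omega_3,\Omega_6$, respectively. Choose $\chi_0>0$ such that
$\chi_0\|A\zeta_1\|_\infty\le1$ for all $h$, and set
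\[
f=-\chi_0A\zeta_1-\zeta_2 .
\]
Then $\|f\|_\infty\le2$ and $\|\nabla f\|\le C$.

Let $k$ be a power of two with $4\le k\le n/2$. The function
$\phi(x)=\sin(k\pi x_1)\prod_{i\ge2}\sin(\pi x_i)$ satisfies $\|\phi\|_h\le1$
and $A\phi=\alpha\phi$ with $4k^2\le\alpha\le Ck^2$. Set
\[
\psi=c_4k^{-2}\zeta_3\phi,\qquad\chi=\psi-\chi_0 .
\]
The second derivatives of $k^{-2}\zeta_3\phi$ are bounded independently of $k$.
We can therefore fix $c_4>0$ such that $\|A\psi\|_\infty\le1$ and
$\|\psi\|_\infty\le\chi_0/2$. The data are admissible with $\chi\le-\chi_0/2$.
Since $A\psi$ is supported in $\Omega_3$, the conditions \eqref{eq:kkt} hold
for
\[
u=\psi-\chi_0\zeta_1,\qquad\la=-\zeta_2-A\psi .
\]

The mean of $\sin^2(k\pi x_1)$ over the grid points in $[3/8,5/8)$ is $1/2$.
Hence $(A\psi,\phi)_h=c_4\alpha k^{-2}(\zeta_3\phi,\phi)_h\ge c$. On the other
hand, $A\psi=A(u-u^j)-(\la^j+\zeta_2)$ for $j\ge1$. For $j\le N$,
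Lemma~\ref{lemma:inverse} gives
\begin{align*}
c\le(A\psi,\phi)_h
&\le\alpha^{1/2}\|\nabla(u-u^j)\|+\alpha^{-1/2}\|\nabla(\la^j+\zeta_2)\|\\
&\le Ck\,\|\nabla(u-u^j)\|+C\,\Gamma N/k .
\end{align*}
We take for $k$ the smallest power of two with $k\ge C_2\Gamma N$, where
$C_2\ge4$ is so large that the last term is at most $c/2$. For small $c_3$ we
have $k\le n/2$, and the assertion follows.
\end{proof}

\begin{remarks}
(1) The Variable-ADMM of \cite{bm:17} returns to $(u^0,\la^0)$ at every
restart, and its step sizes do not increase between restarts. With the zero
initialization used there, Theorem~\ref{thm:monotone} applies with $\Gamma=1$
to its first $N$ iterates, for every choice of its parameters. In the worst
case it therefore needs $ch^{-1}$ iterations to achieve
$\|\nabla(u-u^j)\|\le h$.\\
(2) The constant step size $4d/h$ achieves this accuracy from the zero
initialization in $Ch^{-1}|\log h|$ iterations. Indeed, admissible data satisfy
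$\|\nabla u\|+\|\nabla u^1\|\le C$, and Proposition~\ref{prop:constant} applies
from the first iterate on.\\
(3) A safeguard $\tau_{j+1}\le(1+\eta_j)\tau_j$ with $\eta_j\ge0$, as in
\cite{hyw:00}, implies $\Gamma_N\le\exp(\sum_j\eta_j)$. If this sum is bounded
independently of $h$, the lower bound in (1) persists.
\end{remarks}

\section{Conclusion}\label{sec:conclusion}

For admissible obstacle problems on uniform meshes we have found the following.
\begin{itemize}
\item For a reduction of the error by the factor $h$, a constant step size has
the optimal worst-case order among all prescribed sequences if $d=3$. If $d=2$,
a factor $|\log h|^{1/2}$ remains between the upper and the lower bound.
\item In the worst case, the Variable-ADMM with zero initialization gains at
most a logarithmic factor over a good constant step size in reaching the
accuracy $h$. Our examples have structure on small scales, so they do not
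conflict with the experiments for constant data in \cite{bm:17}.
\item No residual-based rule with polynomially bounded step sizes guarantees a
fixed error reduction by $1/20$ in polylogarithmically many iterations if it
has to tolerate exponentially small evaluation errors. We do not know whether
the exponent $1/3$ in Theorem~\ref{thm:adaptive} can be raised to $1$, or
whether the evaluation errors can be removed.
\item Our bounds do not cover step sizes of unlimited growth that are chosen
with full knowledge of the data. Nor do they cover methods that adapt their
linear systems to the contact set, such as active set methods.
\end{itemize}

\appendix

\section{The rate for a constant step size}\label{apdx:constant}

We recall the standard argument from \cite{lm:79,gb:17} in our notation.

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Let $\tau=4d/h$ and $\tau y^j=(\tau-A)u^{j-1}+f$. Then $p^j=\max\{\chi,y^j\}$
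and
\[
(A+\tau)u^j=\tfrac12(A+\tau)u^{j-1}+\tfrac\tau2(2p^j-y^j)+\tfrac12f .
\]
The solution $u$ is a fixed point of this recursion, and the map
$y\mapsto2\max\{\chi,y\}-y$ is nonexpansive with respect to $\|\cdot\|_h$. For
$e^j=u-u^j$ we obtain
\[
\|(A+\tau)e^j\|_h\le
\tfrac12\|(A+\tau)e^{j-1}\|_h+\tfrac12\|(A-\tau)e^{j-1}\|_h .
\]
Every eigenvalue $\alpha$ of $A$ satisfies $h\le\alpha/\tau\le h^{-1}$, so that
\[
\frac{|\alpha-\tau|}{\alpha+\tau}\le\frac{1-h}{1+h},\qquad
4\tau\le\frac{(\alpha+\tau)^2}{\alpha}\le\frac{4\tau}h .
\]
By the first estimate, $\|(A+\tau)e^j\|_h$ contracts with the factor
$(1+h)^{-1}$. The second one converts this into the asserted bound.
\end{proof}

\end{document}
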